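# The Logarithmic Overhead of Recursive Regularization: Nearly Matching Bounds for Stationarity in Stochastic Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bassily, Guzmán and Menart obtain nearly optimal strong gap rates for differentially private stochastic saddle point problems by using recursive regularization to find a nearly stationary point. With $n$ samples, their statistical error is of order $\log^{3/2}(n)/\sqrt n$. We determine, up to a $\log\log$ factor, how far this route can be improved. We show that every randomized algorithm making $N$ gradient evaluations has worst-case stationarity error $\Omega\big(\frac{\log N}{\sqrt N\log\log N}\big)$, even for convex minimization with exact subgradients. We also show that error $O(\log N/\sqrt N)$ is attainable in one pass, and that the same analysis improves both logarithmic factors in the private rate. Finally, we consider finding a point with gradient norm $\alpha$ for a smooth problem, given an oracle of variance $\sigma^2$. The statistical cost was known to lie between $\frac{\sigma^2}{\alpha^2}\log\kappa$ and $\frac{\sigma^2}{\alpha^2}\log^3\kappa$, where $\kappa$ is the ratio of smoothness times initial distance to $\alpha$. We prove that it is $\frac{\sigma^2}{\alpha^2}\log^{2-o(1)}\kappa$, both for convex minimization and for monotone equations.

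## 1 Introduction

In a stochastic saddle point problem (SSP), we are given $n$ samples from an unknown distribution $\mathcal D$ and wish to solve
$$\min_{w\in\mathcal W}\max_{\theta\in\Theta}\ \Big\{F_{\mathcal D}(w,\theta):=\mathbb E_{x\sim\mathcal D}[f(w,\theta;x)]\Big\}.$$
The loss is convex-concave and $L$-Lipschitz, and $\mathcal Z=\mathcal W\times\Theta\subset\mathbb R^d$ has diameter at most $B$. The strong gap of an algorithm is the expectation, at its output, of
$$\mathrm{Gap}(\bar w,\bar\theta)=\max_\theta F_{\mathcal D}(\bar w,\theta)-\min_wF_{\mathcal D}(w,\bar\theta).$$
Bassily, Guzmán and Menart [BGM23] gave an $(\epsilon,\delta)$-differentially private (DP) algorithm with strong gap
$$O\Big(\frac{BL\log^{3/2}n}{\sqrt n}+\frac{BL\log^2(n)\sqrt{d\log(1/\delta)}}{n\epsilon}\Big).\tag{1}$$

Their proof does not show directly that the gap generalizes. It shows that the output is close to a point at which the population saddle operator is small, and converts this to a gap bound in the last step. This property is measured by the *residual*
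$$R_\lambda(z)=\lambda\|z-J_\lambda(z)\|,$$
where $J_\lambda(z)$ is the population saddle point after adding regularization of strength $\lambda$ centered at $z$. For minimization, $R_\lambda$ is the gradient norm of the Moreau envelope. One always has $\mathrm{Gap}\le3B\,R_{L/B}$, and the argument behind (1) bounds the right-hand side.

The logarithms in (1) come from working through about $\log n$ scales of regularization. Each scale receives a $1/\log n$ share of the data, and the errors of the scales are then added. We ask how much of this cost belongs to the analysis, and how much must be paid by any algorithm that makes the residual small.

### 1.1 Contributions

Our main result is a lower bound. With $N$ gradient evaluations, no algorithm can guarantee an expected residual $R_{L/B}$ below
$$\Omega\Big(\frac{L\log N}{\sqrt N\,\log\log N}\Big).$$
This holds for randomized algorithms, without privacy, and with no noise in the gradients (Theorem 4). The hard instance has one convex problem at each of many scales. All of them contribute to the residual at once, but a query makes progress on only one.

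The bound is tight up to the $\log\log N$ factor. If each round keeps only its newest regularizer, then the errors of the rounds add in squares. This gives residual $O(L\log N/\sqrt N)$ in one pass (Theorem 1). Under privacy, it lowers the exponents $3/2$ and $2$ in (1) to $1$ and $3/2$ (Corollary 2).

Both arguments extend to $\beta$-smooth problems with an oracle of variance $\sigma^2$. Let $\alpha$ be the target gradient norm, let $B$ bound the initial distance to a solution, and let $\kappa=\beta B/\alpha$. The coefficient of $\sigma^2/\alpha^2$ in the oracle complexity is then as follows.

| | Lower bound | Upper bound |
|---|---|---|
| Previous work | $\log\kappa$ [FSS+19] | $\log^3\kappa$ [AZ18, FSS+19, CL24] |
| Theorems 5 and 3 | $(\log\kappa/\log\log\kappa)^2$ | $\log^2\kappa$ |

Our lower bounds concern the residual, and not the strong gap itself. Section 5 discusses their scope.

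### 1.2 Related Work

Recursive regularization is due to Allen-Zhu [AZ18]. It has been adapted to Moreau envelopes of non-smooth convex functions [DD18], to smooth saddle point problems [CL24, Ala26], and to private problems [BGM23, BGM24]. The re-centered variant that we analyze is essentially the iterative localization scheme of [FKT20], which [ZTOH22] used to bound the weak gap. What is new in our upper bounds is the analysis of its residual.

The closest lower bound is that of Foster et al. [FSS+19], who obtain one factor of $\log\kappa$ from noisy binary search. Lee and Kim [LK26] extend that bound to oracles whose samples can be queried repeatedly, and report that the logarithmic powers $1\le p<3$ remain open. Our smooth lower bound is for the classical oracle, which draws a fresh sample for each query. For Lipschitz functions, Kornowski and Shamir [KS22] prove lower bounds for a weaker stationarity criterion, with separate dependences on the accuracy and on the logarithm of the radius.

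Our construction uses three known devices: maxima of shifted coordinates [NY83], hidden random directions [WS17], and revealing a new direction only with small probability [ACD+23]. To our knowledge, the coupling between scales is new.

## 2 Preliminaries

Norms are Euclidean and $z=[w,\theta]$. The set $\mathcal Z$ is compact and convex, with projection $\Pi_{\mathcal Z}$ and normal cone $\mathcal N_{\mathcal Z}$. We take $L$-Lipschitzness to mean that $f$ is convex-concave on a neighborhood of $\mathcal Z$ and that every element of $\partial_wf\times\partial_\theta(-f)$ has norm at most $L$. A gradient evaluation at a point of $\mathcal Z$ returns the value of $f$ and one such element.

**Saddle operator and residual.** Let $G_{\mathcal D}=\partial_wF_{\mathcal D}\times\partial_\theta(-F_{\mathcal D})$ and $\mathcal G=G_{\mathcal D}+\mathcal N_{\mathcal Z}$. The operator $\mathcal G$ is maximal monotone [Roc70]. Hence for each $z$ there is a unique point $p=J_\lambda(z)$ with
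$$\lambda(z-p)\in\mathcal G(p).\tag{2}$$
We define $J_\lambda$ and $R_\lambda$ in the same way for any maximal monotone operator.

By (2) and convexity-concavity, $\mathrm{Gap}(J_\lambda(z))\le B\,R_\lambda(z)$. The gap function is $\sqrt2L$-Lipschitz [BGM23], so
$$\mathrm{Gap}(z)\le3B\,R_{L/B}(z)\qquad\text{for all }z\in\mathcal Z.\tag{3}$$

**Smooth problems.** Here $G:\mathbb R^d\to\mathbb R^d$ is monotone and $\beta$-Lipschitz, with a zero within distance $B$ of the origin. A query at $z$ returns, using fresh randomness, a vector $\hat G$ with $\mathbb E\hat G=G(z)$ and $\mathbb E\|\hat G-G(z)\|^2\le\sigma^2$. The goal is an output $\hat z$ with $\mathbb E\|G(\hat z)\|\le\alpha$. Gradients of smooth convex functions and saddle operators of smooth convex-concave functions are special cases.

**Differential privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$ for every event $E$ and all datasets $S,S'$ that differ in one sample.

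## 3 From Approximate Regularized Solutions to Stationarity

We start with the upper bounds, which show what a lower bound has to match.

> **Algorithm 1: Re-centered regularization**
>
> **Input:** final parameter $\lambda$, number of rounds $K$, initial point $z_0$.
>
> For $t=0,\dots,K-1$, let $\lambda_t=2^{t-K}\lambda$ and use fresh data to compute an approximation $z_{t+1}$ of $J_{\lambda_t}(z_t)$.
>
> **Output:** $z_K$.

The analysis rests on the following form of the firm nonexpansiveness of $J_\mu$.

**Lemma 1.** *If $g\in\mathcal G(p)$, then $R_\mu(z)^2\le\|g\|^2+\mu^2\|z-p\|^2$ for all $z$ and all $\mu>0$.*

*Proof.* Let $p'=J_\mu(z)$ and $g'=\mu(z-p')\in\mathcal G(p')$. Monotonicity gives $\langle g'-g,\ z-p-g'/\mu\rangle\ge0$. Therefore
$$\|g'\|^2-\|g\|^2=2\langle g'-g,g'\rangle-\|g'-g\|^2\le2\mu\langle g'-g,z-p\rangle-\|g'-g\|^2\le\mu^2\|z-p\|^2.\qquad\blacksquare$$

Apply the lemma first with $p$ a solution and $g=0$. Then apply it in each round with $p=J_{\lambda_t}(z_t)$ and $g=\lambda_t(z_t-p)$. Writing $\lambda_K=\lambda$, we get for every $k\le K$
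$$R_{\lambda_k}(z_k)^2\le\lambda_0^2B^2+4\sum_{t<k}\lambda_t^2\,\|z_{t+1}-J_{\lambda_t}(z_t)\|^2.\tag{4}$$
The next three results follow by inserting standard solvers into (4). Their proofs are in Appendix A.

**Theorem 1.** *Let $\Lambda=\lambda B\sqrt N/L\ge2$ and $K=\lceil\log_2\Lambda\rceil\le N$. Algorithm 1 can be run with $N$ samples and at most one gradient evaluation per sample so that*
$$\mathbb E\,R_\lambda(z_K)\le\frac{6KL}{\sqrt N}.$$

**Corollary 2.** *For $\epsilon\in(0,1)$, $\delta\in(0,1/2)$ and $n\ge4$, there is an $(\epsilon,\delta)$-DP implementation of Algorithm 1 with*
$$\mathbb E\,\mathrm{Gap}(z_K)\le3B\,\mathbb E\,R_{L/B}(z_K)=O\Big(\frac{BL\log n}{\sqrt n}+\frac{BL\log^{3/2}(n)\sqrt{d\log(1/\delta)}}{n\epsilon}\Big).$$

The implementation in Corollary 2 solves each empirical subproblem exactly, and we make no claim about its gradient complexity.

**Theorem 3.** *For smooth problems with $\kappa\ge2$, Algorithm 1 attains $\mathbb E\|G(z_K)\|\le\alpha$ with $O\big(\kappa+\frac{\sigma^2}{\alpha^2}\log^2\kappa\big)$ queries.*

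## 4 Nearly Optimal Lower Bounds for Stationarity

Both lower bounds hold for minimization, which is the case where $\Theta$ is a single point. For $X\ge2^{44}$, let $K(X)$ be the largest integer $K$ with $K^{22K}\le X$. Then $K(X)\ge2$ and $K(X)=\Theta(\log X/\log\log X)$.

**Theorem 4.** *Suppose $\Lambda=\lambda B\sqrt N/L$ satisfies $2^{44}\le\Lambda\le2^{N^{1/4}}$, and let $K=K(\Lambda)$. There is a compact convex set $\mathcal W$ of diameter at most $B$, in dimension $O(N^3K^6)$, with the following property. For every randomized algorithm that makes $N$ queries in $\mathcal W$ and outputs $\hat w\in\mathcal W$, there are a convex $L$-Lipschitz function and an exact first-order oracle for it such that*
$$\mathbb E\,R_\lambda(\hat w)\ge\frac{KL}{60\sqrt N}.$$

**Theorem 5.** *Suppose $\kappa\ge2^{44}$ and $\sigma\ge2\alpha\log_2\kappa$, and let $K=K(\kappa)$. In sufficiently large dimension, consider any randomized algorithm that makes at most*
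$$\frac{K^2\sigma^2}{25600\,\alpha^2}$$
*queries. There are a convex $\beta$-smooth function $H$, with a minimizer of norm at most $B$, and an oracle of variance at most $\sigma^2$, such that $\mathbb E\|\nabla H(\hat w)\|\ge2\alpha$.*

### 4.1 The hard instance

The instance has $K$ levels at geometrically decreasing scales. Each level contains $\ell m$ hidden vectors, and it contributes about $1/\sqrt{\ell m}$ to the residual until nearly all of them are found.

Simply adding the levels would not work. The sum would have Lipschitz constant $\sqrt K$, and one query would make progress on every level. We therefore let a level act in one of two ways. It can *stop*, which may expose one new vector but switches off all finer levels. Or it can *pass* control to the next level, in which case its gradient is short and involves only known vectors.

**Parameters.** Fix integers $K\ge2$ and $m\ge1$. Set
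$$\ell=K^3,\qquad\eta=\frac1{4K\ell},\qquad\rho=2^{10}K\ell^2,\qquad\gamma_t=\frac{\rho^{1-t}}{12\,\ell^{3/2}\sqrt m},\qquad s_t=4\ell\gamma_t.$$
Since $48\ell^{3/2}\le\rho\le K^{17}$, we have
$$\gamma_K\sqrt m\ge4K^{-17K}.\tag{5}$$
A *coordinate* is a triple $j=(t,h,i)\in[K]\times[\ell]\times[m]$, where $t$ is its *level* and $h$ is its *group*. There are $M=K^4m$ coordinates. We write $\gamma_j=\gamma_t$ and $s_j=s_t$.

**The function.** For $a\in\mathbb R^M$, let
$$y_{t,h}=\max_{i\in[m]}a_{t,h,i},\qquad u_{t,h}=y_{t,h}-h\gamma_t.$$
Set $\Psi_{K+1}=0$. For $t=K,\dots,1$, let $\Psi_t(a)$ be the largest value among the following *options*:
$$\begin{aligned}
&\mathrm{stop}(h):&&u_{t,h},&&h\in[\ell];\\
&\mathrm{pass}(I):&&\frac1K\sum_{h\in I}u_{t,h}+\eta\Big(|y_{t,\max I}|-\frac{\gamma_t}4\Big)+\Psi_{t+1}(a),&&I\subseteq[\ell],\ |I|=K;\\
&\mathrm{skip}:&&-(\ell+1)\gamma_t+\Psi_{t+1}(a).
\end{aligned}$$
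Let $\Psi=\Psi_1$. The term with $\eta$ penalizes a pass whose last group has value near zero, and rewards it otherwise.

A *plan* chooses one option at each of the levels $1,2,\dots$, and ends at its first stop or at level $K$. It also chooses one coordinate in each group that these options involve, and a sign for each absolute value. Substituting these choices gives an affine function of $a$.

Because $\eta<1/K$, every chosen coordinate has a positive coefficient. Hence $\Psi$ is the maximum of these affine functions, and it is convex. Call a plan *active* at $a$ if it attains this maximum. In an active plan, each option is maximal at its level and each chosen coordinate attains the maximum in its group. The set $\partial\Psi(a)$ is the convex hull of the gradients of the active plans.

A pass contributes at most $(K+1)/K^2\le2/K$ to the squared norm of a plan's gradient, and the stop contributes at most $1$. Thus $\Psi$ is $2$-Lipschitz.

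**The embedding.** Given unit vectors $v_1,\dots,v_M\in\mathbb R^D$, define for $w=(w_j)_j\in(\mathbb R^D)^M$
$$a_j(w)=\langle v_j,w_j\rangle,\qquad F(w)=\Psi(a(w)),\qquad\mathcal W=\{w:\|w_j\|\le s_j\text{ for all }j\}.$$
The set $\mathcal W$ does not depend on the vectors $v_j$. Its points satisfy $\|w\|^2\le2\ell ms_1^2=2/9$, so its diameter is at most $1$. The function $F$ is convex and $2$-Lipschitz.

For $w\in\mathcal W$ we have $|y_{t,h}|\le s_t$. Apart from the term $\Psi_{t+1}$, each option at level $t$ then has absolute value at most $6\ell\gamma_t$. Summing over the finer levels gives
$$|\Psi_{t+1}|\le12\ell\gamma_{t+1}\le\eta\gamma_t/16\qquad\text{on }\mathcal W.\tag{6}$$

The first lemma shows that the residual is large until half of the levels are finished. Call level $t$ *open* at $w$ if $y_{t,\ell}>-\gamma_t/2$.

**Lemma 2.** *If at least $K/2$ levels are open at $w\in\mathcal W$, then every element of $\partial F(w)+\mathcal N_{\mathcal W}(w)$ has norm at least $1/(10K\sqrt m)$.*

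*Proof.* We first establish three facts about a level $t$, writing $\gamma=\gamma_t$.

(a) *At most $K$ stop options are maximal.* Suppose the stops at $h_1<\dots<h_{K+1}$ are all maximal. Then $y_{t,h_{K+1}}-y_{t,h_K}\ge\gamma$, so some $h\in\{h_K,h_{K+1}\}$ has $|y_{t,h}|\ge\gamma/2$. By (6), the pass with $I=\{h_1,\dots,h_{K-1},h\}$ has value at least $\Psi_t+\eta\gamma/4-\eta\gamma/16>\Psi_t$. This is a contradiction.

(b) *If the level is open, then skip is not maximal.* In this case $u_{t,\ell}>-(\ell+\frac12)\gamma$, which exceeds the value of skip by (6).

(c) *Every group $h$ involved in a maximal option has $y_{t,h}\ge-s_t/2$.* The skip option shows that $\Psi_t\ge-(\ell+2)\gamma$. For a maximal stop, $u_{t,h}=\Psi_t$. For a maximal pass with $h\in I$, use $u_{t,h'}\le\Psi_t$ for the other groups, together with $\eta s_t=\gamma/K$ and (6), to get
$$\Psi_t\le\frac{(K-1)\Psi_t+u_{t,h}}K+\frac{2\gamma}K.$$
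In both cases $y_{t,h}\ge u_{t,h}\ge\Psi_t-2\gamma\ge-(\ell+4)\gamma\ge-s_t/2$.

Now let $q\in\partial\Psi(a(w))$, and write it as a mixture of gradients of active plans. All these gradients are nonnegative vectors.

Suppose first that plans ending in a stop have total weight at least $1/2$. By (a), their stop coordinates lie in a set of size at most $K^2m$. The vector $q$ has mass at least $1/2$ on this set, so $\|q\|\ge1/(2K\sqrt m)$.

Otherwise, plans that never stop have total weight at least $1/2$. By (b), each of them passes at every open level, and the coefficients of a pass sum to at least $1-\eta\ge1/2$. Hence $\|q\|_1\ge K/8$, and
$$\|q\|\ge\frac K{8\sqrt M}=\frac1{8K\sqrt m}.$$

It remains to account for the normal cone. An element of $\partial F(w)+\mathcal N_{\mathcal W}(w)$ has blocks $q_jv_j+\nu_jw_j$, where $\nu_j\ge0$, and $\nu_j=0$ unless $\|w_j\|=s_j$. If $q_j>0$, then (c) gives $\langle v_j,w_j\rangle\ge-s_j/2$. So for every $j$,
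$$\|q_jv_j+\nu_jw_j\|^2\ge q_j^2-q_j\nu_js_j+\nu_j^2s_j^2\ge\tfrac34q_j^2.$$
The element therefore has norm at least $\frac{\sqrt3}2\|q\|\ge1/(10K\sqrt m)$. $\blacksquare$

The second lemma shows that progress is slow. Let $U$ be a set of coordinates, which will be those whose vectors are known. At each level not contained in $U$, the *frontier* is the first group not contained in $U$. Call $U$ *ordered* if it contains no coordinate from a group after the frontier of its level.

**Lemma 3.** *Let $U$ be ordered, and let $w\in\mathcal W$ satisfy $|a_j(w)|\le\gamma_j/8$ for all $j\notin U$. In every active plan, the coordinates chosen by passes belong to $U$. The stop coordinate, if there is one, belongs to $U$ or to a frontier group.*

*Proof.* There is nothing to prove at a level contained in $U$. Consider another level $t$, with frontier $h^*$, and write $\gamma=\gamma_t$. Then $y_{t,h^*}\ge-\gamma/8$, and $|y_{t,h}|\le\gamma/8$ for $h>h^*$. In particular $u_{t,h}<u_{t,h^*}$ for $h>h^*$, which proves the claim about stops.

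By (6), a pass with $|y_{t,\max I}|\le\gamma/8$ has value at most
$$\max_hu_{t,h}-\eta\gamma/8+\eta\gamma/16,$$
so it is not maximal. A maximal pass therefore has either $\max I<h^*$, or $\max I=h^*$ and $y_{t,h^*}>\gamma/8$. In the second case, only coordinates in $U$ can attain $y_{t,h^*}$. All groups before $h^*$ are contained in $U$, and the claim follows. $\blacksquare$

Adding a coordinate of a frontier group to an ordered set keeps it ordered. If $U$ is ordered and meets the last group of a level, then it contains at least $(\ell-1)m$ coordinates of that level. Consequently,
$$U\text{ ordered and }|U|\le M/4\quad\Longrightarrow\quad U\text{ misses the last group of at least }K/2\text{ levels.}\tag{7}$$

To handle arbitrary algorithms, we draw the vectors at random. The following lemma is proved in Appendix B.

**Lemma 4.** *Let $\tau=1/(64\ell)$ and $D\ge N+4M(N+1)/\tau^2$, and let $v_1,\dots,v_M$ be independent and uniform on the unit sphere of $\mathbb R^D$. Consider a process with $N+1$ rounds. In each round, a point $w$ is chosen, all the numbers $\langle v_j,w_j\rangle$ are announced, and then some of the vectors $v_j$ are revealed. Suppose every choice depends only on what has been announced or revealed so far and on independent coins. Then, with probability at least $3/4$, every round satisfies*
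$$|\langle v_j,w_j\rangle|\le\tau\|w_j\|\quad\text{for all }j\text{ not revealed in an earlier round.}$$

We call this event $\mathcal E$. Note that $\tau s_j=\gamma_j/16$.

### 4.2 Lower bound for the non-smooth setting

*Proof of Theorem 4.* By rescaling, assume $L=B=1$, so that $\Lambda=\lambda\sqrt N$. Since $K\le\log_2\Lambda\le N^{1/4}$, the choice $m=\lceil4N/K^4\rceil$ gives $4N\le M\le5N$. Draw the vectors as in Lemma 4, with the smallest admissible $D$. The dimension is then $MD=O(N^3K^6)$.

We use the $1$-Lipschitz function $F/2$. The oracle returns its value and the subgradient given by the first active plan in some fixed order.

*Progress.* The response to a query $w$ is determined by $a(w)$ and by the vectors at the coordinates that this plan chooses. We announce $a(w)$ and reveal these vectors. Treating the output $\hat w$ as round $N+1$, we obtain a process as in Lemma 4.

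Assume $\mathcal E$ holds. By Lemma 3 and induction, the set $U$ of revealed coordinates stays ordered and grows by at most one per query. After $N\le M/4$ queries, (7) gives at least $K/2$ levels whose last group is entirely unrevealed. Each coordinate $j$ of these groups has $|a_j(\hat w)|\le\gamma_j/16$.

*Residual.* Let $p=J_\lambda(\hat w)$. If $\|p-\hat w\|>\gamma_K\sqrt m/4$, then (5) gives
$$R_\lambda(\hat w)\ge\lambda K^{-17K}=\frac{\Lambda K^{-17K}}{\sqrt N}\ge\frac K{\sqrt N}.$$
Otherwise $\|a(p)-a(\hat w)\|\le\gamma_K\sqrt m/4$. Every group then has a coordinate at which $a(p)$ and $a(\hat w)$ differ by at most $\gamma_K/4$. So each of the levels found above has $y_{t,\ell}\ge-5\gamma_t/16$ at $p$, and is open there. By (2) and Lemma 2,
$$R_\lambda(\hat w)\ge\frac1{20K\sqrt m}=\frac K{20\sqrt M}\ge\frac K{45\sqrt N}.$$

Since $\mathbb P(\mathcal E)\ge3/4$, the expected residual is at least $K/(60\sqrt N)$ on average over the vectors. The same bound therefore holds for some fixed choice of them. $\blacksquare$

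### 4.3 Lower bound for the smooth setting

We now take $m=1$, smooth the function, and use the oracle's noise to conceal the stop coordinate.

*Proof of Theorem 5.* By rescaling, assume $B=1$. Let $c=40K\alpha$ and $\pi=c^2/\sigma^2$. Since $22K\le\log_2\kappa$, we have $\pi\le1$. The number of queries $N$ is at most $M/(16\pi)$, where $M=K^4$. Draw the vectors as in Lemma 4, and define on the whole space
$$H(w)=\min_{p\in\mathcal W}\Big\{cF(p)+\frac\beta2\|w-p\|^2\Big\}.$$
This is a Moreau envelope, so it is convex and $\beta$-smooth, and its minimizers lie in $\mathcal W$. If $p=p(w)$ attains the minimum, then
$$\nabla H(w)=\beta(w-p)\in c\,\partial F(p)+\mathcal N_{\mathcal W}(p).\tag{8}$$

*The oracle.* By (8), there is a mixture of plans active at $a(p)$, with mean gradient $q$, such that
$$p=\Pi_{\mathcal W}\Big(w-\frac c\beta(q_jv_j)_j\Big).\tag{9}$$
Among such mixtures, take the one whose weight vector has least norm. The projection multiplies block $j$ by a factor $\zeta_j\in(0,1]$. Hence block $j$ of $\nabla H(w)$ equals
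$$\beta(1-\zeta_j)w_j+c\,\zeta_jq_jv_j.$$
The construction is invariant under orthogonal maps applied to the blocks separately. So the mixture and the factors $\zeta_j$ depend only on the numbers $\|w_j\|$ and $\langle v_j,w_j\rangle$.

Split $q=q^{\rm pass}+q^{\rm stop}$ according to the type of option. The oracle computes the expression above with $q^{\rm pass}$ in place of $q$. It then draws a plan from the mixture and tosses a coin with success probability $\pi$. If the coin succeeds and the plan stops at coordinate $j$, it adds $c\,\zeta_jv_j/\pi$ to block $j$. The response is unbiased, and its variance is at most $c^2/\pi=\sigma^2$.

*Progress.* In each round we announce all inner products and reveal the vectors in the support of $q^{\rm pass}$. We also reveal the sampled stop vector if the coin succeeds. This information determines the response, so Lemma 4 applies.

By (9), (5) and $\kappa\ge K^{22K}$,
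$$\|p(w)-\Pi_{\mathcal W}(w)\|\le\frac{2c}\beta=\frac{80K}\kappa\le\frac{\gamma_K}{16}.$$
On $\mathcal E$, every unrevealed $j$ has $|a_j(\Pi_{\mathcal W}(w))|\le\tau s_j=\gamma_j/16$, because the projection only rescales each block. Therefore $|a_j(p(w))|\le\gamma_j/8$, both for the queries and for the output.

Lemma 3, applied at $p(w)$, now shows that the revealed set stays ordered. It grows only when the coin succeeds, and then by at most one. The expected number of successes is at most $M/16$, so there are at most $M/4$ of them with probability at least $3/4$.

*Gradient norm.* With probability at least $1/2$, this event and $\mathcal E$ both hold. By (7), at least $K/2$ levels are then open at $p(\hat w)$. Lemma 2 and (8) give
$$\|\nabla H(\hat w)\|\ge\frac c{10K}=4\alpha.$$
Taking expectations and fixing a suitable choice of the vectors completes the proof. $\blacksquare$

## 5 On the Limitations of the Stationarity Approach

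Take $\lambda=L/B$, the scale at which (3) converts the residual into a gap. Theorems 1 and 4 show that the best expected residual with $N$ gradient evaluations lies between
$$\Omega\Big(\frac{L\log N}{\sqrt N\log\log N}\Big)\qquad\text{and}\qquad O\Big(\frac{L\log N}{\sqrt N}\Big).$$
The hard loss does not depend on the sample, so the lower bound holds for every dataset size, with or without privacy. In particular, certifying the rate $O(BL/\sqrt n)$ through (3) requires $\Omega(n\log^2n/(\log\log n)^2)$ gradient evaluations. No change of schedule or subroutine achieves it in linear time for all dimensions.

The logarithm is a cost of stationarity. Without privacy, one pass of stochastic gradient descent ascent (SGDA) attains strong gap $O(BL/\sqrt n)$ [NJLS09]. Our results thus separate the gradient complexities of the two criteria.

Theorem 4 counts gradient evaluations rather than samples, and it uses a large dimension. It does not constrain the logarithms in the privacy term of (1). We also leave open the remaining $\log\log$ factor, which enters because consecutive levels differ in scale by a factor polynomial in $K$.

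## A Missing Results from Section 3

The solvers below are standard, and we include their analyses for completeness. In a given round we write $\mu=\lambda_t$, $y=z_t$ and $p=J_\mu(y)$. In the Lipschitz setting, (2) provides $g^*\in G_{\mathcal D}(p)$ and $\nu\in\mathcal N_{\mathcal Z}(p)$ with $\mu(y-p)=g^*+\nu$.

### A.1 Proof of Theorem 1

Each round takes $n'=\lfloor N/K\rfloor$ steps of SGDA, starting from $z^1=y$:
$$z^{s+1}=\Pi_{\mathcal Z}\Big(\big(1-\tfrac1s\big)z^s+\tfrac1s\big(y-\hat g_s/\mu\big)\Big).$$
Here $\hat g_s$ is the gradient evaluation at $z^s$ on a fresh sample. The point $p$ is fixed by the same update with $g^*$ in place of $\hat g_s$.

The conditional mean of $\hat g_s$ lies in $G_{\mathcal D}(z^s)$. By nonexpansiveness of the projection and monotonicity,
$$\mathbb E\|z^{s+1}-p\|^2\le\big(1-\tfrac1s\big)^2\,\mathbb E\|z^s-p\|^2+\frac{4L^2}{\mu^2s^2}.$$
Multiplying by $s^2$ and summing gives $\mathbb E\|z^{n'+1}-p\|^2\le4L^2/(\mu^2n')$. Since $\lambda_0B\le L/\sqrt N$ and $n'\ge N/(2K)$, inequality (4) yields
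$$\mathbb E\,R_\lambda(z_K)^2\le\frac{L^2}N+\frac{16KL^2}{n'}\le\frac{33K^2L^2}N.\qquad\blacksquare$$

### A.2 Proof of Corollary 2

Let $\lambda=L/B$ and $K=\lceil\log_2\sqrt n\rceil$. Give each round its own batch of $n'=\lfloor n/K\rfloor$ samples. The round computes the regularized empirical saddle point $\hat p$, adds Gaussian noise with variance
$$\varsigma^2=\frac{8L^2\log(1.25/\delta)}{(\mu n'\epsilon)^2}$$
in each coordinate, and projects onto $\mathcal Z$.

*Privacy.* Replacing one sample moves $\hat p$ by at most $2L/(\mu n')$ [ZHWZ21, Lemma 1]. Each round is therefore $(\epsilon,\delta)$-DP by the Gaussian mechanism [DR14]. The batches are disjoint, so the whole algorithm is $(\epsilon,\delta)$-DP.

*Utility.* Condition on $y$. Subdifferentiation commutes with expectation [RW82], so $g^*=\mathbb E_x\,g(x)$ for a measurable selection $g(x)$ of saddle subgradients of $f(\cdot\,;x)$ at $p$. Let $\bar g$ be the average of $g(x)$ over the batch. Monotonicity of the empirical operator gives
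$$\langle\mu(y-\hat p)-\bar g-\nu,\ \hat p-p\rangle\ge0.$$
Hence $\mu\|\hat p-p\|\le\|g^*-\bar g\|$, and
$$\mathbb E\|z_{t+1}-p\|^2\le\frac{L^2}{\mu^2n'}+d\varsigma^2.$$
Substituting into (4),
$$\mathbb E\,R_\lambda(z_K)^2=O\Big(\frac{K^2L^2}n+\frac{K^3L^2d\log(1/\delta)}{n^2\epsilon^2}\Big).$$
The result follows from (3). $\blacksquare$

### A.3 Proof of Theorem 3

Take $z_0=0$, $\lambda=\beta$ and $K=\lceil\log_2(4\kappa)\rceil$, so that $\lambda_0B\le\alpha/4$. In each round, the operator $A(z)=G(z)+\mu(z-y)$ is $\mu$-strongly monotone and $2\beta$-Lipschitz, and $A(p)=0$.

*Halving the error.* We use stochastic extragradient with step $h=1/(8\beta)$ and minibatches of size $b$:
$$z'=z-h(A(z)+\xi),\qquad z''=z-h(A(z')+\xi').$$
The noise terms are conditionally centered, with second moments at most $\sigma^2/b$. Expanding squares,
$$\|z''-p\|^2=\|z-p\|^2-2h\langle A(z')+\xi',z'-p\rangle+\|z''-z'\|^2-\|z'-z\|^2.$$
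Moreover,
$$\langle A(z'),z'-p\rangle\ge\tfrac\mu2\|z-p\|^2-\mu\|z'-z\|^2,\qquad\|z''-z'\|^2\le\tfrac3{16}\|z'-z\|^2+3h^2\big(\|\xi\|^2+\|\xi'\|^2\big).$$
Since $2h\mu\le1/4$, we obtain
$$\mathbb E\|z''-p\|^2\le(1-h\mu)\,\mathbb E\|z-p\|^2+6h^2\sigma^2/b.$$
If the mean squared error is at most $r^2$, then $\lceil2/(h\mu)\rceil$ iterations with $b=1+\lfloor24h\sigma^2/(\mu r^2)\rfloor$ reduce it to at most $r^2/2$. This costs $O(\beta/\mu+\sigma^2/(\mu^2r^2))$ queries.

*The rounds.* Let $\omega_t=\frac1{2K}+2^{-t-2}$, so that $\sum_{t<K}\omega_t\le1$. In round $t$ we reduce the mean squared error to $\omega_t\alpha^2/(32\lambda_t^2)$. By (4) and induction, $\mathbb E\,R_{\lambda_t}(z_t)^2\le\alpha^2/4$ for every $t\le K$.

Round $t$ therefore starts, at $z_t$, with mean squared error at most $\alpha^2/(4\lambda_t^2)$, and it needs at most $t+5$ halvings. Its cost is
$$O\Big((t+1)2^{-t}\kappa+\frac{\sigma^2}{\omega_t\alpha^2}\Big).$$
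These costs sum to $O(\kappa+K^2\sigma^2/\alpha^2)$. Finally,
$$\|G(z_K)\|\le\|G(J_\beta(z_K))\|+\beta\|z_K-J_\beta(z_K)\|=2R_\beta(z_K),$$
which has expectation at most $\alpha$. $\blacksquare$

## B Missing Result from Section 4

*Proof of Lemma 4.* Fix $j$, and condition on the coins and on all the other vectors. Let $w_j^1,\dots,w_j^{N+1}$ be the $j$-th blocks of the chosen points, replaced by $0$ in all rounds after the one in which $v_j$ is revealed. Each $w_j^s$ is then a function of the inner products of $v_j$ with the earlier blocks.

Apply Gram–Schmidt to this sequence, adding an arbitrary new direction whenever a block lies in the current span. This gives orthonormal vectors $e_1,\dots,e_{N+1}$ with $w_j^s\in\mathrm{span}(e_1,\dots,e_s)$. Each $e_s$ is determined by the numbers $\langle v_j,e_r\rangle$ for $r<s$.

Given those numbers, the component of $v_j$ orthogonal to $e_1,\dots,e_{s-1}$ is rotationally invariant in a space of dimension $D-s+1$. Hence $\mathbb E\langle v_j,e_s\rangle^2\le1/(D-N)$. By Markov's inequality,
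$$\mathbb P\Big(\sum_{s\le N+1}\langle v_j,e_s\rangle^2>\tau^2\Big)\le\frac{N+1}{(D-N)\tau^2}\le\frac1{4M}.$$
Outside this event, Cauchy–Schwarz gives $|\langle v_j,w_j^s\rangle|\le\tau\|w_j^s\|$ for all $s$. A union bound over $j$ completes the proof. $\blacksquare$
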